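\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\para}[1]{\vspace{.05in}\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Posterior Contraction of R2D2 Neural Networks\\ via Two Moment Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shrinkage priors allow a Bayesian neural network to switch off most of its weights. Chan, Zhang, Yin and Yu state a Hellinger contraction theorem for networks with the R2D2 prior, which they derive from a general theorem on sparse networks and from series expansions of the prior. However, the statement is false as printed: its hypotheses admit priors whose posterior is inconsistent. We therefore prove a corrected theorem, with the same rate and the same exponential bounds, for growing depth and any Lipschitz activation. It adds four conditions, none of which can be dropped, and it restates the lower bound on the tail parameter. The proof is short and elementary. Two moments of the prior replace the series expansions, and the Cauchy--Schwarz inequality replaces the general theorem. The argument covers the independent prior analyzed in the original proof, as well as the layerwise hierarchical prior that defines the network.
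\end{abstract}

\section{Introduction}

A Bayesian neural network (BNN) often has many more weights than observations, so its prior can decide whether it learns at all. Global--local shrinkage priors keep most weights close to zero and leave a few of them free. The usual justification for such a prior is a contraction theorem, which says how fast the posterior gathers around the true distribution.

Chan et al.\ \cite{chan} introduced the R2D2-Net, a BNN with the prior of \cite{zhang}, and stated a contraction theorem for it \cite[Theorem 1]{chan}. Their proof quotes a criterion of Sun, Song and Liang \cite{sun1,sun2}, which contains all of the statistical and network analysis. The criterion is then checked through an integral formula and three power series for the prior. We give a direct proof that needs none of these (Table~\ref{tab:steps}).

The printed theorem cannot be proved literally, because it has counterexamples. We keep its whole conclusion and correct its hypotheses.

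\begin{table}[h]
\centering
\caption{Ingredients of the two arguments}
\label{tab:steps}
\begin{tabular}{lll}
\toprule
Task & In \cite{chan} & Here\\
\midrule
Bounding the posterior & quoted criterion & Cauchy--Schwarz (Theorem~\ref{thm:general})\\
Perturbing the network & inside the quoted criterion & one induction (Lemma~\ref{lem:net})\\
Prior near zero & three power series & a moment of small order (Lemma~\ref{lem:mom})\\
Prior tails & density formula and the same series & a moment of order $b$ (Lemma~\ref{lem:mom})\\
\bottomrule
\end{tabular}
\end{table}

\para{Contribution summary:}
(1) We prove the rate and both exponential bounds of \cite[Theorem 1]{chan} under corrected hypotheses, using only textbook inequalities.
(2) The same proof handles the dependence among the weights of a layer, which the original proof leaves out.
(3) We show by examples that none of the four added conditions can be dropped. We also use a different lower bound on the tail parameter $b$. It follows from the printed one whenever the bound $E_n$ on the true weights is at least $n$.

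\section{Related Works}

\para{Global--Local Shrinkage Priors.}
The R2D2 prior and its representation by independent gamma variables are due to Zhang et al.\ \cite{zhang}. For the related Dirichlet--Laplace prior, Bhattacharya et al.\ \cite{dl} measure model size by the number of coordinates above a small threshold. Their Lemma 3.3 shows that the chance of exceeding the threshold depends on it only logarithmically. We use both ideas, and obtain the second from a fractional moment.

\para{Bayesian Neural Networks.}
Polson and Ro\v{c}kov\'a \cite{polson} proved contraction for sparse ReLU networks. The closest work to ours is that of Sun et al.\ \cite{sun1,sun2}, from which the regularity conditions and the form of the conclusion originate. It builds on the testing framework of \cite{ggv,jiang}. Lee et al.\ \cite{lee} treat continuous shrinkage priors on clipped ReLU networks. Tempering the likelihood permits short proofs from prior mass alone \cite{frac,castillo,nguyen}, but it changes the posterior. Perturbation bounds through a product of layer norms, such as our Lemma~\ref{lem:net}, are standard; see \cite{neyshabur}.

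\para{Contraction without Tests.}
Summing square roots over a partition is the method of Walker \cite{walker} and Walker et al.\ \cite{wlp}, who control each cell by a martingale. Comparing the likelihoods in a small cell with a single function goes back at least to the bracketing argument of Barron et al.\ \cite{bsw}. Exponential bounds for the normalizing constant of the kind we use appear in \cite{shen,xing}. Theorem~\ref{thm:general} is a short combination of these ideas, and we do not claim it as a new principle.

\section{Preliminaries}

\para{Deep Neural Network.}
As in \cite{chan}, a fully connected network with activation $\phi$ and widths $H_0=D_n,H_1,\dots,H_{L_n}=1$ computes
\[
f_1=H_0^{-1/2}W_1x+\mathbf b_1,\qquad f_l=H_{l-1}^{-1/2}W_l\,\phi(f_{l-1})+\mathbf b_l,\qquad \mu_\theta(x)=f_{L_n}.
\]
The matrix $\mathbf w_l=(W_l,\mathbf b_l)$ has $p_l$ entries. The vector $\theta=(w_1,\dots,w_{K_n})$ lists all weights and biases, and $\bar H$ is the largest hidden width.

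\para{Notation.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the supremum norm. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $n$, and asymptotic inequalities are meant for large $n$.

\para{Bayesian Neural Network.}
The data $\cD=\{(x_i,y_i)\}_{i=1}^n$ are i.i.d., and $y$ given $x$ has density $p(y\mid\mu^*(x))$. The likelihood is left unspecified in \cite{chan}, so we take the two models of \cite{sun1}: $p(\cdot\mid z)$ is $\mathcal N(z,1)$, or Bernoulli with log-odds $z$. Both have the form $p(y\mid0)e^{zy-\Psi(z)}$ with $\Psi''\le1$. Hence
\begin{equation}\label{eq:chi}
\int\frac{p(y\mid z)^2}{p(y\mid z')}\,dy=e^{\Psi(2z-z')-2\Psi(z)+\Psi(z')}\le e^{(z-z')^2},
\end{equation}
and the proof uses nothing else about the likelihood. Let $p_\theta$ and $p_{\mu^*}$ be the joint densities of $(x,y)$ under $\mu_\theta$ and $\mu^*$, and let $d^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. A prior $\Pi$ gives the posterior
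\[
\Pi(V\mid\cD)=\frac{I(V)}{I(\mathbb R^{K_n})},\qquad I(V)=\int_VR_\theta\,d\Pi,\qquad R_\theta=\prod_{i=1}^n\frac{p_\theta}{p_{\mu^*}}(x_i,y_i).
\]
The symbols $\mathbb P^*$ and $\E^*$ refer to the true law of the data, and $\E_x$ to one input.

\section{Methodology}

\subsection{The R2D2 Prior in Product Form}

In layer $l$ of the R2D2-Net, $w_j\sim\mathcal N(0,\psi_j\varphi_j\omega_l\sigma^2/2)$, where
\[
\psi_j\sim\mathrm{Exp}(1/2),\quad \varphi\sim\mathrm{Dir}(a_\pi,\dots,a_\pi),\quad \omega_l\mid\xi\sim\mathrm{Ga}(p_la_\pi,\xi),\quad \xi\sim\mathrm{Ga}(b,1).
\]
The hyperparameters $a_\pi,b,\sigma$ are deterministic and may depend on $n$. A normal variable with exponential variance is Laplace, and the Dirichlet vector splits $\omega_l$ into independent gamma variables. Thus, as in \cite{zhang},
\begin{equation}\label{eq:prior}
w_j=\sigma Z_j\sqrt{g_j/(2\xi_j)},\qquad Z_j\sim\tfrac12e^{-|z|}dz,\quad g_j\sim\mathrm{Ga}(a_\pi,1),\quad \xi_j\sim\mathrm{Ga}(b,1).
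\end{equation}
All $Z_j$ and $g_j$ are independent of one another and of $\xi=(\xi_j)$. In this \emph{layerwise} prior, the weights of a layer share one $\xi_j$, and different layers are independent. The proof in \cite{chan} treats the \emph{independent} prior, in which every weight has its own $\xi_j$. We allow both.

\subsection{Working on a Single Scale}

Put $\ell_n=\log(1/a_\pi)$. Under our conditions, the number of weights, the Lipschitz constant of the network and the inverse of the required precision are all $e^{O(\ell_n)}$. Raised to the power $1/\ell_n$, each becomes a constant. A moment of order $2/\ell_n$ therefore shows that a weight is non-negligible with probability $O(a_\pi\ell_n)$, and no threshold has to be tuned. For the same reason, very small cells cost only a constant factor in the rate. On such cells, \eqref{eq:chi} compares every likelihood with a single one.

\section{Posterior Consistency of R2D2-Net}

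\para{Regularity Conditions.}
Let $\theta^*$ be a network with $r_n\ge1$ nonzero parameters that uses $s_n$ inputs, and put
\[
\zeta_n^2=(r_nL_n\log n+r_n\log\bar H+s_n\log D_n)/n .
\]
We retain the three conditions of \cite{chan}.
\begin{enumerate}[label=A.\arabic*]
\item Inputs lie in $\Omega=[-1,1]^{D_n}$ and have a density bounded uniformly in $n$.
\item $\|\mu^*-\mu_{\theta^*}\|_{L^2(\Omega)}\le\varpi_n\to0$, $\ \zeta_n^2\lesssim n^{-\varepsilon}$, and $\|\theta^*\|_\infty\le E_n=n^{C_1}$, for constants $\varepsilon,C_1>0$.
\item The activation $\phi$ is $1$-Lipschitz.
\end{enumerate}

\para{Hyperparameter Conditions.}
With $k_n\asymp\sqrt{r_n(\log K_n)/n}$ and a constant $u>0$, the printed theorem assumes
\begin{equation}\label{eq:printed}
a_\pi\le\frac{\log(1-D_n^{-1+u})}{2\log k_n},\qquad \frac{E_n}{(L_n\log n+\log\bar H)^{1/2}}\lesssim b\lesssim n^\alpha .
\end{equation}
(Its proof has $D_n^{-1-u}$ in place of $D_n^{-1+u}$.) Section~\ref{sec:counter} shows that these conditions do not suffice. Writing $t_n=n(\varpi_n^2+\zeta_n^2)$, we use the following ones.
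\begin{enumerate}[label=B.\arabic*]
\item $a_\pi\le K_n^{-1}(K_nn^{L_n})^{-\tau}$ for some constant $\tau>0$.
\item $r_n\ell_n\lesssim t_n$.
\item Either (a) $\sigma/\sqrt b\gtrsim E_n/\ell_n^{3/2}$, or (b) the prior is layerwise and $bL_n\log n\lesssim t_n$.
\item $\|\mu^*-\mu_{\theta^*}\|_\infty=O(1)$.
\end{enumerate}
Conditions B.1 and B.2 bound $a_\pi$ from above and below. Condition B.3 lets the prior reach weights of size $E_n$. Condition B.4 is needed only for the exponential bounds.

\begin{theorem}\label{thm:main}
Assume A.1--A.3 and B.1--B.4. Let $b\ge2$, $t_n/\ell_n\lesssim b\lesssim n^\alpha$ and $n^{-\alpha}\lesssim\sigma\lesssim n^\alpha$ for a constant $\alpha>0$. Then there are constants $M,c>0$ such that $\epsilon_n^2=M(\varpi_n^2+\zeta_n^2)$ satisfies $\epsilon_n\to0$, $n\epsilon_n^2\to\infty$ and, for large $n$,
\begin{enumerate}[label=\textup{(\Roman*)}]
\item $\mathbb P^*\big\{\Pi[d(p_\theta,p_{\mu^*})>4\epsilon_n\mid\cD]\ge2e^{-cn\epsilon_n^2}\big\}\le2e^{-cn\epsilon_n^2}$,
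\item $\E^*\,\Pi[d(p_\theta,p_{\mu^*})>4\epsilon_n\mid\cD]\le4e^{-2cn\epsilon_n^2}$.
\end{enumerate}
Without B.4, we still have $\E^*\,\Pi[d(p_\theta,p_{\mu^*})>M_n(\varpi_n+\zeta_n)\mid\cD]\to0$ for every $M_n\to\infty$.
\end{theorem}

The complete proof is in the appendix.

\begin{remark}
If $C_1\ge1$, the printed lower bound on $b$ implies ours. Indeed, it gives $b\to\infty$ by A.2 and $b\ell_n\gtrsim n\gtrsim t_n$ by B.1. One admissible choice is equality in B.1, $b=n$ and $\sigma=E_n\sqrt n$, which requires no knowledge of $r_n$ or $\varpi_n$. For the layerwise prior one may instead take $\sigma=1$ and $b\asymp t_n/\ell_n$. With equality in B.1, condition B.2 reduces to $r_n\log D_n\lesssim t_n$.
\end{remark}

\begin{remark}
If $\mu^*$ is uniformly bounded, B.4 holds and $s_n\ge1$, these choices work for every $D_n$. The first layer of $\theta^*$ moves by at most $r_nE_n/\sqrt{D_n}$ as the input goes from $0$ to $x$, so $|\mu_{\theta^*}(x)-\mu_{\theta^*}(0)|\le n^{O(L_n)}/\sqrt{D_n}$. Hence either $\log D_n\lesssim L_n\log n$ and B.2 holds, or $\mu_{\theta^*}$ is within $1/n$ of a bounded constant. In the second case, run the proof with the same $t_n$ and with a single output bias in place of $\theta^*$. Then B.2 reads $\ell_n\lesssim t_n$, which is true.
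\end{remark}

\section{Counterexample Study}\label{sec:counter}

This section justifies the corrections. The proof of Theorem~\ref{thm:main} does not depend on it.

\begin{proposition}\label{prop:counter}
For each of B.1--B.4, there is an example that satisfies \eqref{eq:printed} and every hypothesis of Theorem~\ref{thm:main} except that one, and in which \textup{(II)} fails for all $c>0$ and all $\epsilon_n\to0$ with $n\epsilon_n^2\to\infty$.
\end{proposition}

\subsection{Setup}

Inputs are uniform on $\Omega$, the prior is layerwise, and $E_n=n$. The only nonzero parameter of $\theta^*$ is the output bias, which equals $1$. We always have $2\le D_n\le n^2$ and $K_n=n^{O(1)}$. Any $a_\pi\le n^{-3-2u}$ then satisfies \eqref{eq:printed}, with either sign of the exponent. Scenarios 1 and 2 have growing $L_n$, $K_n$ and $D_n$, and use only the marginal law of one weight. They refute the printed theorem for both versions of the prior.

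\subsection{Scenarios}

\para{Scenario 1: $a_\pi$ Too Small (B.2).}
Take the logistic model with $\mu^*\equiv1$, $\phi=\tanh$, $D_n=n$, $L_n=\lceil\log n\rceil$, $\bar H=1$ and $\sigma=1$. Let $V$ be the event that both output parameters lie in $[-\frac14,\frac14]$. On $V$ we have $|\mu_\theta|\le\frac12$. So $d(p_\theta,p_{\mu^*})$ is bounded away from zero there, and the labels have likelihood at least $3^{-n}$. Their likelihood never exceeds $1$, so for every data set
\begin{equation}\label{eq:stuck}
\Pi(V^c\mid\cD)\le3^n\,\Pi(V^c)/\Pi(V).
\end{equation}
Let $a_\pi=e^{-n^2}$ and $b=n$. Since $\E w_j^2=a_\pi/(b-1)$, we get $\Pi(V^c)\le32e^{-n^2}$. Thus \eqref{eq:stuck} tends to zero, and the posterior is inconsistent.

\para{Scenario 2: Scale Too Small (B.3).}
Keep this model, but let $a_\pi=e^{-\log^2n}$ and $b=n^4$. By \eqref{eq:prior}, $\E w_j^{2n}\le(2n)!\,n!\,(b-n)^{-n}\le(5/n)^n$. Hence $\Pi(V^c)\le2(80/n)^n$, and \eqref{eq:stuck} again tends to zero.

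\para{Scenario 3: Too Many Active Weights (B.1).}
Take the Gaussian model with $\mu^*\equiv1$, $\phi(z)=z$ and $L_n=2$. Let $D_n=b=n^2$, $a_\pi=n^{-3-2u}$, $\bar H=\lceil n^2/a_\pi^2\rceil$ and $\sigma^2=n^4/a_\pi$. Then $\mu_\theta$ is affine, with slopes $\beta_k=(\bar HD_n)^{-1/2}\sum_jW_{2,j}W_{1,jk}$.

Given $W_2$ and all variance parameters, the $\beta_k$ are independent centered normal variables. For each $k$, count the indices $j$ for which the variables $\psi,g$ of $W_{1,jk}$ and the variables $Z,g$ of $W_{2,j}$ all exceed $1$. This count is binomial with mean of order $\bar Ha_\pi^2\ge n^2$. By Chernoff bounds, outside an event of probability $e^{-c'n^2}$, every count exceeds half its mean and both values of $\xi$ are at most $2b$. Every $\beta_k$ then has conditional variance $\gtrsim a_\pi^2(\sigma^2/b)^2/D_n=n^2$. Therefore $\Pi(\|\beta\|\le1)\le e^{-c'n^2}+2^{-n^2}$.

Under the same conditioning, and given the inputs, the prior predictive law of $y=(y_i)$ is $\mathcal N(0,\mathrm{Id}+\Sigma)$. By Markov's inequality, $\operatorname{tr}\Sigma\le n^{O(1)}$ with prior probability at least $\frac12$. The marginal likelihood is thus at least $n^{-O(n)}e^{-\|y\|^2/2}$. As the likelihood is at most $1$, it follows that $\Pi(\|\beta\|\le1\mid\cD)\to0$ in probability.

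If $\|\beta\|>1$, then $\Delta=\mu_\theta-1$ satisfies $\E_x\Delta^2\ge\frac13$ and $\E_x\Delta^4\le3(\E_x\Delta^2)^2$. By the Paley--Zygmund inequality, $\Delta^2\ge\frac16$ with probability at least $\frac1{12}$. So $d(p_\theta,p_{\mu^*})$ is bounded away from zero, and the posterior is inconsistent.

\para{Scenario 4: Unbounded Approximation Error (B.4).}
Take the Gaussian model with $\phi\equiv0$, $L_n=D_n=2$ and $\bar H=1$, so that $\mu_\theta$ equals the output bias $w$. Let $a_\pi=n^{-3-2u}$, $b=n$ and $\sigma=n^2$. Here the truth depends on $n$:
\[
\mu^*(x)=1+n^{-1/4}\operatorname{sign}(x^{(1)})+n^2\,\mathbf 1_F(x),\qquad \mathbb P^*(x\in F)=n^{-5},
\]
where $x^{(1)}$ is the first coordinate. Then $\varpi_n\asymp n^{-1/4}$. Every constant is at Hellinger distance $\gtrsim n^{-1/4}$ from the truth, so (II) forces $n\epsilon_n^2\gtrsim\sqrt n$.

With probability $\gtrsim n^{-4}$, some input falls in $F$ and the mean response satisfies $\bar y\ge n$. In that case
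\[
\Pi(|w|\le2\mid\cD)\le e^{-n(2\bar y-5)/2}/\,\Pi(3\le w\le4)\to0,
\]
because $\Pi(3\le w\le4)\ge n^{-O(1)}$ by the calculation in Step 1 of the appendix. Values $|w|>2$ are at distance $\gtrsim1$ from the truth. The left side of (II) is therefore $\gtrsim n^{-4}$, while its right side is at most $4e^{-c'\sqrt n}$. This proves Proposition~\ref{prop:counter}. \qed

\section{Discussion}

\para{The Source of the Corrections.}
The range for $b$ in \eqref{eq:printed} is the range that \cite[Theorem 2.1]{sun1} prescribes for the standard deviation of a Gaussian slab. By \eqref{eq:prior}, the corresponding R2D2 quantity is $\sigma/\sqrt b$, which decreases in $b$. Under B.1, imposing the printed range on $\sigma/\sqrt b$ gives B.3(a). Also, the criterion quoted in \cite{chan} asks that a weight be non-negligible with probability at most $K_n^{-1}(n^{L_n}\bar HD_n)^{-\tau}$, whereas the verification there aims only at $D_n^{-1-u}$. Condition B.1 closes this gap.

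\para{Limitations.}
When $C_1<1$, condition \eqref{eq:printed} may allow values of $b$ below our lower bound. For these we neither prove nor refute the conclusion under B.1--B.4. An argument that discards weights above a polynomial level at prior cost $e^{-t_n}$ also needs $b\gtrsim t_n/\ell_n$, since by \eqref{eq:prior} that tail has mass at least $a_\pi n^{-O(b)}$ for $b\ge2$. Our examples show that B.1--B.4 cannot be deleted, but not that they are the weakest possible. Finally, the theorem concerns the exact posterior and says nothing about variational approximations.

\section{Conclusion}

The contraction theorem for the R2D2-Net needs additional hypotheses. Once they are supplied, its rate and exponential bounds follow from one likelihood inequality, one induction over the layers and two moments of the prior.

\appendices
\section{Technical Details}

\para{Overview.}
We prove a posterior bound for a general prior, a lemma on the network and a lemma on the R2D2 prior. Theorem~\ref{thm:main} then follows by checking the two hypotheses of the bound.

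\begin{theorem}[General prior]\label{thm:general}
Let $T>0$ and let $\mathcal E$ be an event determined by the data. Suppose that
\begin{enumerate}[label=\textup{(\roman*)}]
\item some set $\mathcal B$ has $\Pi(\mathcal B)\ge e^{-T}$, and $\E^*[\mathbf 1_{\mathcal E}/R_\theta]\le e^T$ for all $\theta\in\mathcal B$;
\item some set $\mathcal S$ with $\Pi(\mathcal S^c)\le e^{-8T}$ is a union of $N$ measurable cells, and $\|\mu_\theta-\mu_{\theta'}\|_\infty\le n^{-1/2}$ whenever $\theta,\theta'$ lie in the same cell.
\end{enumerate}
If $n\epsilon^2\ge T+\frac14\log N$, then $U=\{\theta:d(p_\theta,p_{\mu^*})>4\epsilon\}$ satisfies $\E^*[\mathbf 1_{\mathcal E}\,\Pi(U\mid\cD)]\le4e^{-2T}$.
\end{theorem}

\begin{proof}
Let $V$ be a nonempty intersection of $U$ with a cell, and fix $\theta'\in V$. By independence, Cauchy--Schwarz and \eqref{eq:chi},
\[
\E^*R_{\theta'}^{1/2}=\big(1-\tfrac12d^2(p_{\theta'},p_{\mu^*})\big)^n\le e^{-8n\epsilon^2},\qquad
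\E^*\frac{I(V)^2}{R_{\theta'}}\le\int_V\Big(\int\frac{p_\theta^2}{p_{\theta'}}\Big)^nd\Pi(\theta)\le e .
\]
Write $I(V)^{1/2}=R_{\theta'}^{1/4}\,(I(V)^2/R_{\theta'})^{1/4}$. Two more uses of Cauchy--Schwarz give $\E^*I(V)^{1/2}\le e^{1/4-4n\epsilon^2}$. The square root is subadditive and $\E^*I(\mathcal S^c)=\Pi(\mathcal S^c)$, so
\[
\E^*I(U)^{1/2}\le\Pi(\mathcal S^c)^{1/2}+2Ne^{-4n\epsilon^2}\le3e^{-4T}.
\]
Put $J=I(\mathbb R^{K_n})$. Cauchy--Schwarz gives $\Pi(\mathcal B)^2\le J\int_{\mathcal B}R_\theta^{-1}d\Pi$, so $\E^*[\mathbf 1_{\mathcal E}/J]\le e^{2T}$ by (i). Finally,
\[
\Pi(U\mid\cD)\le e^{-4T}/J+e^{2T}I(U)^{1/2}.
\]
Indeed, the first term is at least $1$ if $J\le e^{-4T}$, and otherwise the second is at least $\Pi(U\mid\cD)^{1/2}$. Multiply by $\mathbf 1_{\mathcal E}$ and take expectations.
\end{proof}

Define $G(\theta)=\prod_{l=1}^{L_n}(2+\|\mathbf w_l\|)$ and $\kappa=2+|\phi(0)|$.

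\begin{lemma}[Perturbation of the network]\label{lem:net}
If $h=\|\theta-\theta'\|\le1$, then $\|\mu_\theta-\mu_{\theta'}\|_\infty\le\kappa\,G(\theta)\,h$.
\end{lemma}

\begin{proof}
Write $f_l=\mathbf w_lz_{l-1}$, where $z_0=(H_0^{-1/2}x,1)$ and $z_l=(H_l^{-1/2}\phi(f_l),1)$. Primes refer to $\theta'$, and $f_0=f_0'=x$. We have $\|z_0\|\le\kappa$, and A.3 gives
\[
\|z_l\|\le\|\mathbf w_l\|\,\|z_{l-1}\|+\kappa,\qquad
\|f_l-f_l'\|\le h\|z_{l-1}\|+(1+\|\mathbf w_l\|)\,\|f_{l-1}-f_{l-1}'\| .
\]
With $G_l=\prod_{k\le l}(2+\|\mathbf w_k\|)$, induction yields $\|z_l\|\le\kappa G_l$ and $\|f_l-f_l'\|\le\kappa G_lh$.
\end{proof}

\begin{lemma}[Two moments of the R2D2 prior]\label{lem:mom}
If $K_na_\pi\le1$, $b\ge2$ and $0<q\le\frac12$, then
\[
\E\big(|w_j|^{2q}\mid\xi\big)\le\frac{2a_\pi}{q}\Big(\frac{\sigma^2}{\xi_j}\Big)^q,\qquad \E\,G(\theta)^b\le(2+\sigma b)^{bL_n}.
\]
\end{lemma}

\begin{proof}
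We have $a_\pi\le\frac12$, and $\frac12\le\Gamma\le1$ on $[1,2]$. The first bound therefore follows from \eqref{eq:prior} and
\[
\E|Z_j|^{2q}=\Gamma(1+2q)\le1,\qquad \E g_j^q=\frac{a_\pi}{a_\pi+q}\,\frac{\Gamma(1+a_\pi+q)}{\Gamma(1+a_\pi)}\le\frac{2a_\pi}q .
\]
The sum $S$ of the $g_j$ in layer $l$ is gamma with shape at most $1$. Jensen's inequality with weights $g_j/S$ gives
\[
\E\|\mathbf w_l\|^b\le\sigma^b\,\E S^{b/2}\;\E|Z_j|^b\;\E\xi_j^{-b/2}
\le\sigma^b\,\Gamma(1+\tfrac b2)\,\Gamma(1+b)\,\frac{\Gamma(b/2)}{\Gamma(b)}
=2\sigma^b\,\Gamma(1+\tfrac b2)^2\le(\sigma b)^b,
\]
where we used $\Gamma(1+z)\le z^z$ for $z\ge1$. Minkowski's inequality and the independence of the layers give the second bound.
\end{proof}

\para{Proof of Theorem~\ref{thm:main}.}
We drop the subscript $n$ from $K,L,r,t,\ell$. By B.1, both $K$ and $n^L$ are $e^{O(\ell)}$. Hence $\sigma$, $(2+\sigma b)^L$ and $G(\theta^*)\le(2+\sqrt r\,E_n)^L$ are at most $e^{O(\ell)}$. Condition B.1 also gives $Ka_\pi\le e^{-2\nu\ell}$, where $\nu=\tau/(2+2\tau)$. Integrating the gamma density, we have
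\begin{equation}\label{eq:gamma}
e^{-1}(z/b)^b\le\Pi(\xi_j\le z)\le z^b\qquad(0<z\le1).
\end{equation}

For a constant $A\ge1$, put $\delta=e^{-A\ell}/(2\kappa\sqrt{nK})$ and $\mathcal X=\{\min_j\xi_j\ge e^{-A\ell}\}$. Lemma~\ref{lem:net} shows that
\begin{equation}\label{eq:close}
G(\theta)\le e^{A\ell},\quad\|\theta-\theta'\|_\infty\le2\delta\quad\Longrightarrow\quad\|\mu_\theta-\mu_{\theta'}\|_\infty\le n^{-1/2}.
\end{equation}
Now apply Markov's inequality to the two moments in Lemma~\ref{lem:mom}, with $q=1/\ell$, and use \eqref{eq:gamma} for $\mathcal X$. For every fixed $A$ and large $n$,
\begin{gather}
K\,\Pi(|w_j|>\delta\mid\xi)\le2Ka_\pi\ell\,\big(\sigma^2e^{A\ell}/\delta^2\big)^{1/\ell}=O(Ka_\pi\ell)\le e^{-\nu\ell}\quad\text{on }\mathcal X,\label{eq:spike}\\
\Pi(\mathcal X^c)+\Pi(G>e^{A\ell})\le\big(K+(2+\sigma b)^{bL}\big)e^{-Ab\ell}\le e^{-(A-A_0)b\ell},\label{eq:tail}
\end{gather}
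where $A_0$ does not depend on $A$. Since $b\ell\gtrsim t$, a large $A$ makes \eqref{eq:tail} smaller than any prescribed power of $e^{-t}$.

\emph{Step 1: hypothesis \textup{(i)}.}
Let $\gamma^*$ be the support of $\theta^*$. Put $\bar\xi=2b$ under B.3(a), and $\bar\xi=\min(1,\sigma^2/E_n^2)$ under B.3(b). Consider the event that $\xi_j\le\bar\xi$ for all $j\in\gamma^*$. In case (a) it has probability at least $2^{-r}$, by Markov's inequality. In case (b) it has probability at least $n^{-O(bL)}$, by \eqref{eq:gamma}. Both bounds are at least $e^{-O(t)}$. Fix $A$ so large that $G(\theta^*)\le e^{A\ell}$ and that the intersection of this event with $\mathcal X$ keeps half of its probability.

Condition on a value of $\xi$ in this intersection, so that the weights are independent. By \eqref{eq:spike}, with probability at least $\frac12$ all weights outside $\gamma^*$ lie in $[-\delta,\delta]$. For $j\in\gamma^*$, the density of $g_j$ on $[2\ell,3\ell]$ is at least $a_\pi e^{-3\ell}/(3\ell)$, so this interval has probability at least $e^{-4\ell}/3$. Given such a $g_j$, the weight $w_j$ is Laplace with a scale $\lambda$ satisfying
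\[
E_n/\ell\lesssim\sigma\sqrt{\ell/\bar\xi}\le\lambda\le e^{O(\ell)}.
\]
It then lies within $\delta$ of $w_j^*$ with probability at least $(\delta/\lambda)e^{-(E_n+\delta)/\lambda}\ge e^{-O(\ell)}$. By B.2, the set $\mathcal B=\{\|\theta-\theta^*\|_\infty\le\delta\}$ has
\[
\Pi(\mathcal B)\ge e^{-O(t)-O(r\ell)}\ge e^{-O(t)}.
\]
For $\theta\in\mathcal B$, put $\Delta=\mu^*-\mu_\theta$. By \eqref{eq:close}, A.1 and A.2, we have $n\E_x\Delta^2\lesssim n\varpi_n^2+1\lesssim t$. By B.4, $\Delta$ is uniformly bounded. Thus \eqref{eq:chi} gives
\[
\E^*[1/R_\theta]\le\big(\E_xe^{\Delta^2}\big)^n\le\big(1+O(\E_x\Delta^2)\big)^n\le e^{O(t)}.
\]
So (i) holds, with $\mathcal E$ the sure event and $T=Ct$, for every sufficiently large constant $C$.

\emph{Step 2: hypothesis \textup{(ii)}.}
Keep $\mathcal B$ and $T$. Choose $A$ anew, with its own $\delta$ and $\mathcal X$, so that \eqref{eq:tail} is at most $e^{-9T}$. Put $m=\lceil9T/(\nu\ell)\rceil$ and
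\[
\mathcal S=\big\{\theta:\ G(\theta)\le e^{A\ell},\ \ \#\{j:|w_j|>\delta\}<m\big\}.
\]
Given $\xi\in\mathcal X$, a union bound over sets of $m$ indices and \eqref{eq:spike} show that the second requirement fails with probability at most $e^{-\nu m\ell}$. Hence $\Pi(\mathcal S^c)\le2e^{-9T}\le e^{-8T}$.

Divide $\mathcal S$ into cells by rounding each coordinate to the nearest multiple of $2\delta$, with ties going toward zero. By \eqref{eq:close}, these cells are as small as (ii) requires. A rounded vector has fewer than $m$ nonzero coordinates, and $\|\theta\|_\infty\le G(\theta)\le e^{A\ell}$ on $\mathcal S$. Therefore
\[
N\le\big(1+K(1+e^{A\ell}/\delta)\big)^m=e^{O(m\ell)}=e^{O(t)},
\]
where the last step uses $\ell\le r\ell\lesssim t$.

\emph{Step 3: conclusion.}
Choose a constant $M$ with $Mt\ge T+\frac14\log N$, and set $n\epsilon_n^2=Mt$ and $c=C/M$. Then $T=cn\epsilon_n^2$, so Theorem~\ref{thm:general} gives (II). Markov's inequality turns (II) into (I). Also, $\epsilon_n\to0$ by A.2, and $n\epsilon_n^2\ge M\log n\to\infty$.

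If B.4 is not assumed, take $\mathcal E=\{\sum_i(\mu^*-\mu_{\theta^*})^2(x_i)\le T/4\}$. Applying \eqref{eq:chi} given the inputs yields $\E^*[\mathbf 1_{\mathcal E}/R_\theta]\le e^{T/2+2}\le e^T$ on $\mathcal B$, so (i) still holds. Markov's inequality gives $\mathbb P^*(\mathcal E^c)=O(1/C)$. The left side of (II) is then at most $4e^{-2T}+O(1/C)$. Since $C$ can be taken arbitrarily large, the last assertion follows. \qed

\end{document}
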